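# Rank barriers to exploiting constant trace property in polynomial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove nearly sharp lower bounds on the rank needed to solve moment relaxations on the unit ball of $\mathbb R^n$. For $l$ generic quadratic equations through a given interior point, with $4n\le l\le n^2/100$, every spurious feasible point of the second-order relaxation has rank $\Omega(l/\log(n^2/l))$, and rank $O(l)$ occurs on an open set of instances. For a Gaussian form of fixed degree $2k\ge4$, with high probability, the best value of the $k$-th order relaxation at each possible rank $r$ is $-\sqrt{n+r}$ up to logarithmic factors. On the latter instances, the conditional gradient-based augmented Lagrangian method needs $\min\{\varepsilon^{-2},n^k\}$ iterations, up to logarithmic factors, before a primal iterate has half the optimal value and residual $\varepsilon$.

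## 1 Introduction

This paper concerns the limits of first-order methods for moment relaxations of polynomial optimization problems (POPs). Mai, Lasserre, Magron and Wang [1] proved that a ball constraint allows one to write these relaxations as semidefinite programs (SDPs) with the constant trace property (CTP). They solved them by the conditional gradient-based augmented Lagrangian method (CGAL) [2], which computes one eigenvector per iteration. We ask how much can be achieved with a given number of eigenvectors.

For a polynomial $f$ and quadratic polynomials $h_1,\dots,h_l$ in $n$ variables, consider
$$f^\star:=\min\{f(x)\ :\ g(x):=1-\|x\|^2\ge0,\quad h_j(x)=0,\ j\in[l]\},\tag{1}$$
where $[l]:=\{1,\dots,l\}$. When $f$ is quadratic, (1) is a quadratically constrained quadratic program (QCQP).

**Rank as a measure of cost.** The $k$-th order relaxation of (1) has the form
$$\tau_k=\min\{\langle \mathbf C,X\rangle\ :\ \mathcal AX=b,\ X\succeq0\},\tag{2}$$
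with a largest block of size $s:=\binom{n+k}{k}$. In [1], the Burer–Monteiro method is set aside because its rank cannot be taken small, whereas CGAL fixes no rank in advance. However, the $t$-th iterate of CGAL has rank at most $t$, whether or not it is stored. A rank bound for approximately feasible points is therefore an iteration bound. This way of bounding conditional gradient methods appears in [12, 13].

**Low-rank moment matrices.** By the Barvinok–Pataki bound [3, 4], the first-order relaxation of a QCQP has an optimal solution of rank $O(\sqrt l)$. For $k\ge2$ there are $\Theta(s^2)$ constraints, and that bound saves only a constant factor on $s$. Blekherman [5] found the least rank of an extreme moment matrix that is not a point evaluation; it does not grow with $n$. Blekherman, Sinn and Velasco [6] bounded the analogous Hankel index of a variety from below by means of syzygies. Bandeira and Kunisky [7] gave upper bounds on ranks over the hypercube, and Kang and Yang [8] described the faces generated by $O(n^k)$ generic atoms.

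For random forms of degree $2k$, the two ends of the rank scale are known. The optimal value has magnitude $\sqrt n$ at rank one [9] and $n^{k/2}$ at unrestricted rank [10, 11].

*Table 1: Comparison with earlier bounds, under the assumptions listed below.*

| Quantity | Earlier bound | This paper |
|---|---|---|
| Parameters of a positive semidefinite moment matrix of rank $r$ | $O(rn^k)$, as for any matrix | $O(nr+r^2\log 2r)$ |
| Rank for $l$ quadratic equations | $O(\sqrt l)$ suffices at order 1 | $\Omega(l/\log(n^2/l))$ for spurious points at order 2 |
| Value of a Gaussian form at rank $r$ | $r=1$ and $r=s$ | $-\sqrt{n+r}$ for all $r\le s$, up to logarithms |

**Contribution.** We prove three barriers.

1. In Section 4 we take $l$ generic quadratic equations through a given interior point, with $4n\le l\le n^2/100$. Every spurious, exactly feasible point of the second-order relaxation has rank $\Omega(l/\log(n^2/l))$. This is sharp up to the logarithm, and it yields QCQPs that need a constant fraction of full rank.
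2. In Section 5.1 we take $l=0$ and a Gaussian form of fixed degree $2k\ge4$. We determine the whole trade-off between rank and value, with high probability and up to logarithms.
3. In Section 5.2 we treat infeasible points of the same instances, in the CTP formulation of [1]. It follows that the exponent in the $O(t^{-1/2})$ error bound of CGAL [2] cannot be improved uniformly in $n$.

The proofs rest on two estimates for the size of the set of moment matrices, given in Section 3.

## 2 Notation and preliminary results

Throughout, $k\ge2$ is fixed and $n\ge2$. The letters $c,C$ denote positive constants that depend only on $k$ and may change from line to line. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $X^+$ for the pseudoinverse and $\Pi_U$ for the orthogonal projector onto $U$. The least number of Euclidean balls of radius $\varepsilon$ covering $K$ is $N(K,\varepsilon)$.

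**Moment relaxation.** For $y=(y_\alpha)_{|\alpha|\le2k}$, let $L_y$ be the linear functional with $L_y(x^\alpha)=y_\alpha$. Let $M_d(py):=(L_y(p\,x^{\mu+\nu}))_{|\mu|,|\nu|\le d}$. We call $y$ *feasible* if
$$y_0=1,\quad M_k(y)\succeq0,\quad M_{k-1}(gy)\succeq0,\quad M_{k-1}(h_jy)=0,\ j\in[l].$$
Then $\tau_k$ is the minimum of $L_y(f)$ over feasible $y$.

**Hankel matrices.** A matrix indexed by $[n]^k\times[n]^k$ is *Hankel* if it is invariant under all permutations of its $2k$ indices. Let $\mathcal H_{n,k}$ be the set of positive semidefinite (psd) Hankel matrices of trace at most 1. Let $\mathcal H_{n,k}(r)$ consist of those of rank at most $r$.

Put $x_I:=x_{i_1}\cdots x_{i_k}$ and $H(y):=(L_y(x_Ix_J))_{I,J}$. If $y$ is feasible, then $H(y)\in\mathcal H_{n,k}(\operatorname{rank}M_k(y))$, because $1-\|x\|^{2k}=g\sum_{j<k}\|x\|^{2j}$.

**Partial transpose.** For a matrix $X$ on a tensor product $A\otimes B$ of Euclidean spaces, let $X^\Gamma_{ij,i'j'}:=X_{ij',i'j}$ and $\eta(X):=\|X-X^\Gamma\|_F$. Its marginals are
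$$(X_A)_{ii'}:=\sum_jX_{ij,i'j},\qquad (X_B)_{jj'}:=\sum_iX_{ij,ij'}.$$
The map $\Gamma$ commutes with compression to a product of subspaces.

We always split $(\mathbb R^n)^{\otimes j}$ as $\mathbb R^n\otimes(\mathbb R^n)^{\otimes(j-1)}$. Then $H\in\mathcal H_{n,j}$ satisfies $H^\Gamma=H$, $H_A\in\mathcal H_{n,1}$ and $H_B\in\mathcal H_{n,j-1}$. The next lemma is known in entanglement theory [14, 15].

**Lemma 2.1.** *If $X\succeq0$, then $X^\Gamma\preceq X_A\otimes I$ and $X^\Gamma\preceq I\otimes X_B$. If also $X^\Gamma=X$, then both marginals have rank at most $\operatorname{rank}X$.*

*Proof.* Identify $A\otimes B$ with a space of matrices and write $X=\sum_i\operatorname{vec}(K_i)\operatorname{vec}(K_i)^\top$. Then
$$X^\Gamma(Z)=\sum_iK_iZ^\top K_i,\qquad X_A=\sum_iK_iK_i^\top,\qquad X_B=\sum_iK_i^\top K_i.\tag{3}$$
The inequalities follow from $\operatorname{tr}(Z^\top KZ^\top K)\le\min\{\|Z^\top K\|_F^2,\|KZ^\top\|_F^2\}$.

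If $X^\Gamma=X$, let $T:=(X_A^+)^{1/2}\otimes I$. Then $0\preceq TXT\preceq I$ and $\operatorname{tr}(TXT)=\operatorname{rank}X_A$, so $\operatorname{rank}X\ge\operatorname{rank}X_A$. The same argument applies to $X_B$. ∎

**Standard estimates.** We use Gaussian concentration and volumetric bounds on nets [19], together with the following facts.

- (E1) For fixed $N_1\times N_2$ matrices $B_i$ and independent standard Gaussians $\gamma_i$, one has [16, Section 4.1]
$$\mathbb E\Big\|\sum\gamma_iB_i\Big\|^2\le C\log(N_1+N_2)\max\Big\{\Big\|\sum B_iB_i^\top\Big\|,\Big\|\sum B_i^\top B_i\Big\|\Big\}.$$
- (E2) Any $M$ real polynomials of degree at most $D$ in $\delta$ variables realize at most $(CMD)^\delta$ sign vectors in $\{-1,0,1\}^M$ [17, 18].
- (E3) If $K$ lies in the unit ball and $G$ is standard Gaussian, then $\mathbb E\sup_{z\in K}\langle G,z\rangle\le C\int_0^1\sqrt{\log N(K,\varepsilon)}\,d\varepsilon$ (Dudley's inequality [19]).

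## 3 Size of the set of moment matrices

This section shows that $\mathcal H_{n,k}$ is much smaller than the set of all psd matrices of trace at most 1, both at low rank and at low resolution.

### 3.1 Moment matrices of low rank

**Definition 3.1.** A set $K\subseteq\mathbb R^N$ has *complexity* $(\delta,\theta)$ if it is covered by the images of at most $e^{\delta\theta}$ rational maps in at most $\delta$ variables, each coordinate being a quotient of polynomials of degree at most $e^\theta$.

A semialgebraic set of this kind has dimension at most $\delta$. If $K$ lies in the unit ball, then also
$$\log N(K,\varepsilon)\le C\delta\,(\theta+\log(2N/\varepsilon)),\qquad 0<\varepsilon\le1.\tag{4}$$
To see this, cut $[-1,1]^N$ by a grid of mesh $\varepsilon/\sqrt N$. The cell containing a value $(p_i/q_i)_i$ is determined by the signs of the polynomials $q_i$ and $p_i-uq_i$, where $u$ runs over the grid values. Now apply (E2).

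Following Moore [20], we call a bilinear map $\beta$ into a Euclidean space *flat* if
$$\langle\beta(u,w),\beta(u',w')\rangle=\langle\beta(u,w'),\beta(u',w)\rangle\quad\text{for all }u,u',w,w'.$$

**Lemma 3.2.** *For $1\le d\le r$, the set of flat maps $\mathbb R^d\times\mathbb R^d\to\mathbb R^r$ has complexity $(Cr^2\log(2+d^2/r),\,C\log^2 2r)$.*

The proof is given in Appendix A.1.

**Theorem 3.3.** *The set $\mathcal H_{n,k}(r)$ has complexity $(nr+Cr^2\log2r,\,C\log^2 2r)$. For $k=2$, the first parameter can be replaced by $nr+Cr^2\log(2+n^2/r)$.*

*Proof.* Let $H_k\in\mathcal H_{n,k}(r)$ and let $H_j\in\mathcal H_{n,j}$ be its successive marginals. By Lemma 2.1, $H_j=V_j^\top V_j$ where $V_j$ has $r$ rows. By the same lemma, $V_j(u\otimes w)=0$ whenever $V_1u=0$ or $V_{j-1}w=0$. Hence the map $\beta_j(u,w):=V_j(V_1^+u\otimes V_{j-1}^+w)$ satisfies
$$V_j(u\otimes w)=\beta_j(V_1u,V_{j-1}w).$$
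It is flat because $H_j^\Gamma=H_j$. Thus $H_k$ is a polynomial of degree at most $4k$ in $(V_1,\beta_2,\dots,\beta_k)$, and Lemma 3.2 applies with $d=r$. For $k=2$, take $V_1$ with $d=\min\{n,r\}$ rows. ∎

**Remark 3.4.** For $r\le n^k$ the term $r^2$ is needed, as the matrices involving only $\lfloor r^{1/k}\rfloor$ variables show. Positivity is needed too. The Hankel coefficient matrices of the quartics divisible by $x_1$ have rank at most $2n$, yet they form a space of dimension $\binom{n+2}{3}$.

### 3.2 Covering all moment matrices

**Proposition 3.5.** *Let $m\ge2$ be an integer and $\Lambda:=\log2m$. There are finite sets of matrices $\mathcal Z_m,\mathcal Z'_m$ with*
$$\log|\mathcal Z_m|\le C(nm+m^2)\Lambda^5,\qquad\log|\mathcal Z_m'|\le C(n^{k-1}m+m^2)\Lambda^5$$
*and the following properties.*

1. *Every $H\in\mathcal H_{n,k}$ is within Frobenius distance $C\Lambda/\sqrt m$ of $\mathcal Z_m$.*
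2. *Every psd matrix $H$ on $(\mathbb R^n)^{\otimes k}$ with trace at most 1 and rank at most $t$, where $t\ge1$, equals $Z+D_1+D_2$ with $Z\in\mathcal Z'_m$ and*
$$\|D_1\|_F\le \frac{C\Lambda}{\sqrt m},\qquad\|D_1\|_*\le C\Lambda\sqrt{t/m},\qquad\|D_2\|_*\le C\Lambda\,(t\,\eta(H)^2)^{1/4}.$$

The proof is given in Appendix A.2. Taking $m$ of order $\varepsilon^{-2}\log^2(2/\varepsilon)$ gives
$$\log N(\mathcal H_{n,k},\varepsilon)\le C\,(n\varepsilon^{-2}+\varepsilon^{-4})\log^9(2/\varepsilon),\qquad0<\varepsilon\le1.\tag{5}$$
The order $k$ affects only the constant.

## 4 Rank barrier for QCQPs

Fix a point $\mathbf a$ with $\|\mathbf a\|<1$, and let $\mathcal V$ be the space of polynomials of degree at most 2 that vanish at $\mathbf a$. The random generator of [1, Section 5.1] draws $h=(h_1,\dots,h_l)$ from a density on $\mathcal V^l$.

Any other common zero imposes $l$ independent conditions on $h$. So for $l>n$ and almost every $h$, the only feasible point of (1) is $\mathbf a$. We therefore call a feasible $y$ *spurious* if $L_y(\|x-\mathbf a\|^2)>0$.

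**Theorem 4.1.** *Let $4n\le l\le n^2/100$. The following hold with absolute constants.*

1. *For Lebesgue-almost every $h\in\mathcal V^l$, every spurious point of a relaxation of order at least 2 satisfies*
$$\operatorname{rank}M_2(y)\ge\frac{c\,l}{\log(n^2/l)}.$$
2. *For all $h$ in a nonempty open subset of $\mathcal V^l$, the second-order relaxation has a spurious point with $\operatorname{rank}M_2(y)\le Cl$.*

*Proof of the first statement.* The ball constraint is not used, so we translate $\mathbf a$ to the origin. Let $\mathcal Y_r$ be the semialgebraic set of sequences $(y_\alpha)_{|\alpha|\le4}$ with $M_2(y)\succeq0$ for which the form $(p,q)\mapsto L_y(pq)$ has rank $r$ on $\mathcal V$. A spurious point truncates to an element of some $\mathcal Y_r$ with $r\ge1$.

On $\mathcal Y_r$ one has $r\le\operatorname{rank}M_2(y)\le r+1$. Homogenization thus embeds $\mathcal Y_r$ in the cone over $\mathcal H_{n+1,2}(r+1)$. By Theorem 3.3,
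$$\dim\mathcal Y_r\le3nr+Cr^2\log(2+n^2/r).$$

Feasibility puts every $h_j$ in the kernel of the form above. For fixed $y\in\mathcal Y_r$, this confines $h$ to a subspace of codimension $lr$. If $lr>\dim\mathcal Y_r$, the semialgebraic set of such pairs $(y,h)$ has dimension less than $\dim\mathcal V^l$, so its projection to $\mathcal V^l$ is null.

Outside finitely many null sets we therefore have $l\le3n+Cr\log(2+n^2/r)$. Since $l\ge4n$, the number $w:=l/r$ satisfies $w\le C\log(2+wn^2/l)$. This forces $w\le C\log(n^2/l)$. ∎

The second statement is proved in Appendix A.3 by an explicit construction. Taking $f=-\|x-\mathbf a\|^2$ and $l=\lfloor n^2/100\rfloor$ in both statements gives the next result.

**Corollary 4.2.** *For every $n\ge400$ there is a QCQP (1) with $\tau_2<0$ such that every feasible point of negative value has $\operatorname{rank}M_2(y)\ge cn^2$.*

For these QCQPs, a Burer–Monteiro factorization with $o(n^2)$ columns attains no positive fraction of $\tau_2$. Note that the dense experiments of [1] use fewer equations than Theorem 4.1 requires.

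## 5 Rank barrier for random POPs on a ball

In this section $l=0$ and $f=\sum_{I,J\in[n]^k}G_{IJ}\,x_Ix_J$, where the $G_{IJ}$ are independent standard Gaussians. Thus $L_y(f)=\langle G,H(y)\rangle$.

### 5.1 Trade-off between rank and value

Let $\tau_k(r)$ be the minimum of $L_y(f)$ over feasible $y$ with $\operatorname{rank}M_k(y)\le r$. Then $\tau_k(s)=\tau_k$.

**Theorem 5.1.** *With probability at least $1-Ce^{-cn}$, for all $r\in[s]$,*
$$c\sqrt{n+r}\ \le\ -\tau_k(r)\ \le\ C\sqrt{n+r}\,\log^6n.$$

*Proof.* The left inequality is proved in Appendix A.4. For the right one, apply (E3) to $\mathcal H_{n,k}(r)$ and split the integral at $\varepsilon=r^{-1/2}$.

Below this point, Theorem 3.3 and (4) bound the integral by
$$Cr^{-1/2}\sqrt{(nr+r^2)\log n}\,\log n.$$
Above it, (5) bounds the integral by
$$C\log^{9/2}n\int_{r^{-1/2}}^1(\sqrt n\,\varepsilon^{-1}+\varepsilon^{-2})\,d\varepsilon\le C\sqrt{n+r}\,\log^{11/2}n.$$
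The supremum of $\langle-G,H\rangle$ over $\mathcal H_{n,k}(r)$ is 1-Lipschitz in $G$. It therefore exceeds its mean by $\sqrt n$ with probability at most $e^{-n/2}$. A union bound over $r$ finishes the proof. ∎

### 5.2 Iterations of methods that exploit CTP

The iterates of CGAL need not be feasible, so they require a separate statement.

In [1], the variable of (2) is $X=P\operatorname{diag}(M_k(y),M_{k-1}(gy))P$, where the diagonal matrix $P\succeq I$ comes from the linear program of [1, Section 3.3]. The constant trace is at most $2^k$, because the identity in [1, Lemma 3.4] is feasible for that program.

For an arbitrary $X\succeq0$, let $\bar X$ be the first block of $P^{-1}XP^{-1}$. As in [1, Appendix A.4], the objective is $\langle\mathbf C,X\rangle=\sum_\gamma f_\gamma\bar X_{\mu(\gamma),\nu(\gamma)}$ for fixed splittings $\gamma=\mu(\gamma)+\nu(\gamma)$. We measure the violation of the Hankel equalities by
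$$\operatorname{res}(X)^2:=\sum_{\mu+\nu=\mu'+\nu'}(\bar X_{\mu\nu}-\bar X_{\mu'\nu'})^2.$$
Each moment occupies at most $C$ entries. So if these equalities are imposed as differences of two entries of $\bar X$, then $\operatorname{res}(X)\le C\|\mathcal AX-b\|$.

**Theorem 5.2.** *With probability at least $1-Ce^{-cn}$, for all $t\ge1$, every $X\succeq0$ with trace at most $2^k$ and rank at most $t$ satisfies*
$$|\langle\mathbf C,X\rangle|\le Cn^{k/2}\log^5n\,\Big(n^{-1/2}+(t/n^k)^{1/4}+(t\operatorname{res}(X)^2)^{1/4}\Big).$$

The proof is given in Appendix A.5. It uses only $P\succeq I$ and the bound on the trace, so it also covers non-diagonal choices of $P$ with these two properties. Since $-\tau_k\ge cn^{k/2}$ by Theorem 5.1, we obtain the following.

**Corollary 5.3.** *With probability at least $1-Ce^{-cn}$, for all $\varepsilon>0$, every $X\succeq0$ with $\operatorname{tr}X\le2^k$, $\langle\mathbf C,X\rangle\le\tau_k/2$ and $\operatorname{res}(X)\le\varepsilon$ satisfies*
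$$\operatorname{rank}X\ge\frac{c\,\min\{\varepsilon^{-2},n^k\}}{\log^{20}n}.$$
*In particular, CGAL started at $0$ needs at least this many iterations to produce such a point, whatever its step sizes, penalties and dual updates.*

**Remark 5.4.** Suppose that $\operatorname{res}(X_t)+|\langle\mathbf C,X_t\rangle-\tau_k|/\|\mathbf C\|_F=O(t^{-\kappa})$ held for the iterates of CGAL, with $\kappa>1/2$ and a constant independent of $n$. With high probability $\|\mathbf C\|_F\le Cn^k$. The iterate with $t=\lfloor n^k/\log^{21}n\rfloor$ would then contradict Corollary 5.3 for large $n$.

## 6 Conclusion

CTP makes each iteration cheap, but from the second order on it does not keep the required rank small. Some QCQPs need a constant fraction of full rank for exact feasibility at any negative value. For Gaussian forms, a feasible point of rank $r$ attains a fraction $\sqrt{(n+r)/n^k}$ of the optimal value at best, up to logarithms.

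Our bounds concern primal points, and they do not apply to methods that only report a dual bound. It remains open whether the logarithm in Theorem 4.1 can be removed, whether that theorem extends to approximately feasible points, and whether its threshold becomes $l^{k/2}$ at order $k$.

## A Appendix

### A.1 Proof of Lemma 3.2

**Generic bases.** Let $\beta$ be flat. For bases $(u_i)$ and $(w_j)$ of $\mathbb R^d$, put $v_{ij}:=\beta(u_i,w_j)$. For $E\subseteq[d]^2$, let $\rho(E)$ be the maximum, over all pairs of bases, of $\dim\operatorname{span}\{v_{ij}:(i,j)\in E\}$.

Each maximum is attained on a nonempty Zariski-open set, so we may fix bases that attain all of them. The function $\rho$ is invariant under permutations of rows and of columns. Write $\rho(i,j)$ for its value on a rectangle with $i$ rows and $j$ columns. Two facts follow.

- (a) One has $\rho(i+1,j)-\rho(i,j)\le r/(i+1)$, and likewise for columns. Indeed, a row adds no more dimensions to a larger subspace than to a smaller one. So the increments are nonincreasing, and they sum to at most $r$.
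- (b) In a rectangle with more than $r$ entries, every vector lies in the span of the others. This is true of some vector, and hence of all by invariance.

**Recursion.** Let $\bar\imath$ be the largest power of 2 less than $i$, with $\bar 1:=0$. Then $\bar\imath+1\ge i/2$. We process the positions $(i,j)$ by increasing *level* $\lceil\log_2i\rceil+\lceil\log_2j\rceil$.

If $ij\le4r$, we take the $r$ coordinates of $v_{ij}$ as free parameters. If $ij>4r$, let
$$U:=\operatorname{span}\{v_{pq}:p\le\bar\imath,\ q\le\bar\jmath\},\qquad U':=U+\operatorname{span}\{v_{iq},v_{pj}:p\le\bar\imath,\ q\le\bar\jmath\}.$$
All these vectors have lower level than $v_{ij}$. By (b), $v_{ij}\in U'$. By (a), $e_{ij}:=\dim U'-\dim U\le2r/i+2r/j$.

Flatness gives $\langle v_{ij},v_{pq}\rangle=\langle v_{iq},v_{pj}\rangle=:\omega_{pq}$, so the vectors of lower level determine the projection of $v_{ij}$ onto $U$. Let $W$ be the matrix with columns $v_{pq}$ for $p\le\bar\imath$, $q\le\bar\jmath$. Then
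$$v_{ij}=(WW^\top)^+W\omega+(\Pi_{U'}-\Pi_U)z_{ij}.\tag{6}$$
The projector $\Pi_{U'}-\Pi_U$ has rank $e_{ij}$, so $z_{ij}\in\mathbb R^r$ can be supported on $e_{ij}$ coordinates. We take these as free parameters. Finally, $\beta$ is a cubic polynomial in the $v_{ij}$ and the $2d^2$ entries of the inverse basis matrices.

**Number of parameters.** At most $\sum_{i\le d}\min\{d,4r/i\}\le Cr\log(2+d^2/r)$ positions have $ij\le4r$. The other positions contribute at most $4rd(1+\log d)$ parameters in total.

For $d\le r$ one has $d(1+\log d)\le Cr\log(2+d^2/r)$, as is seen by treating $r\ge d^{3/2}$ and $r<d^{3/2}$ separately. The total is therefore at most $\delta:=Cr^2\log(2+d^2/r)$.

**Degree.** Fix the dimensions of all the spaces $U,U'$ and the supports of all the $z_{ij}$. There are at most $(r+1)^{2d^2}r^\delta$ choices.

A psd $r\times r$ matrix $S$ of known rank $e$ has characteristic polynomial $z^{r-e}\chi(z)$ with $\chi(0)\ne0$. With $\psi(z):=(1-\chi(z)/\chi(0))/z$, its range projector is $S\psi(S)$ and its pseudoinverse is $S\psi(S)^2$.

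Hence (6) is a rational function of degree $O(r)$ in $z_{ij}$ and at most $r^3$ earlier coordinates. Its denominator is nonzero at the point considered. Each level multiplies the degree by at most $Cr^4$, and there are $O(\log2d)$ levels. The final degree is at most $\exp(C\log^2 2r)$. ∎

### A.2 Proof of Proposition 3.5

The first lemma samples Gaussian combinations of the matrices $K_i$ in (3). Random sampling of Kraus operators was used by Lancien and Winter [21] to compress quantum channels. The effect of partial transposition on the spectrum of a Wishart matrix was studied by Aubrun [22].

**Lemma A.1.** *Let $p,q\le m$. Let $X\succeq0$ on $\mathbb R^p\otimes\mathbb R^q$ satisfy $\|X_A\|\le1/p$ and $\|X_B\|\le1/q$. Then there is $Y\succeq0$ with trace at most 3 and rank at most $M:=\lceil C\Lambda^2m^2/(pq)\rceil$ such that $\|X^\Gamma-Y^\Gamma\|\le1/m$.*

*Proof.* If $M\ge pq$, take $Y=X$. Otherwise $M\le m^2$. Let $\xi_j,\xi_j'$, for $j\in[M]$, be independent copies of $\sum_i\gamma_iK_i$, and set
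$$Y:=\frac1M\sum_j\operatorname{vec}(\xi_j)\operatorname{vec}(\xi_j)^\top.$$
Then $\mathbb EY=X$. By (3), $Y^\Gamma$ equals $\frac1M\sum_j\xi_j\otimes\xi_j^\top$ up to a fixed permutation of columns.

The matrices $\zeta^\pm:=(\xi\pm\xi')/\sqrt2$ are independent copies of $\xi$, and
$$\xi\otimes\xi^\top-\xi'\otimes\xi'^\top=\zeta^+\otimes(\zeta^{-})^\top+\zeta^-\otimes(\zeta^{+})^\top.$$
Jensen's inequality therefore gives $\mathbb E\|Y^\Gamma-X^\Gamma\|\le\frac2M\mathbb E\|S\|$, where $S:=\sum_j\xi_j\otimes\xi_j'^\top$.

Apply (E1) conditionally on the $\xi'_j$ to get
$$\mathbb E\|S\|^2\le C\Lambda\Big(\frac1p\,\mathbb E\Big\|\sum_j\xi_j'^\top\xi'_j\Big\|+\frac1q\,\mathbb E\Big\|\sum_j\xi'_j\xi_j'^\top\Big\|\Big).$$
The two norms on the right are the squared norms of the $\xi_j'$ stacked vertically and horizontally. By (E1), their means are at most $C\Lambda(M/q+1/p)$ and $C\Lambda(M/p+1/q)$.

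Since $M/(pq)\ge m^2/(pq)^2\ge\max\{p^{-2},q^{-2}\}$, we obtain
$$\mathbb E\|Y^\Gamma-X^\Gamma\|\le \frac{C\Lambda}{\sqrt{Mpq}}\le\frac1{3m},$$
provided the constant in $M$ is large. Also $\mathbb E\operatorname{tr}Y\le1$. Markov's inequality gives a realization with both properties. ∎

Say that $X\succeq0$ is *$(\lambda,\epsilon)$-small* on a subspace $W$ if $\Pi_WX\Pi_W\preceq\lambda I+E$ for some symmetric $E$ with $\|E\|_F\le\epsilon$. This property passes to subspaces of $W$. The parameters add over orthogonal sums, because $\Pi_WX\Pi_W$ has the same spectrum as $X^{1/2}\Pi_WX^{1/2}$.

**Lemma A.2.** *There is a family $\mathcal U$ of $m$-dimensional subspaces of $\mathbb R^m\otimes\mathbb R^m$, with $\log|\mathcal U|\le Cm^2\Lambda^5$, that has the following property. Every $X\succeq0$ of trace at most 1 is $(C\Lambda^2/m,\,C\Lambda^2\eta(X))$-small on $U^\perp$ for some $U\in\mathcal U$.*

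*Proof.* Order the eigenvectors of $X_A$ by decreasing eigenvalue. For $i\ge0$, let $A_i$ be spanned by those with index in $[2^i,2^{i+1})$. On $A_i$ the eigenvalues are at most $2^{-i}\le1/\dim A_i$. Define $B_j$ in the same way.

There are $\nu\le C\Lambda^2$ nonzero blocks $A_i\otimes B_j$. Let $\mathcal P$ be the map that keeps only the corresponding diagonal blocks of a matrix. By the Cauchy–Schwarz inequality, $X\preceq\nu\mathcal P(X)$.

Lemma A.1 applies to each diagonal block of $X$. It gives $\|\mathcal P(X^\Gamma)-\bigoplus(F_{ij}F_{ij}^\top)^\Gamma\|\le1/m$, where each $F_{ij}$ has at most $C\Lambda^2m^2$ entries.

In the standard basis, this direct sum is a fixed polynomial of degree six in the $F_{ij}$ and the two eigenbases. It has at most $Cm^2\Lambda^4$ arguments, all in $[-2,2]$, and its Lipschitz constant there is at most $m^C$. Round the arguments to a grid of mesh $m^{-C}$. We obtain one of at most $\exp(Cm^2\Lambda^5)$ symmetric matrices $Z$, and $\|\mathcal P(X^\Gamma)-Z\|\le2/m$.

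Let $U$ be spanned by $m$ leading eigenvectors of $Z$. Put $\Pi:=\Pi_{U^\perp}$ and $E:=\mathcal P(X^\Gamma-X)$, so that $\|E\|_F\le\eta(X)$. The $(m+1)$-th largest eigenvalue of $\mathcal P(X)$ is at most $1/m$. Weyl's inequality then gives $\lambda_{m+i}(Z)\le3/m+\lambda_i(E)$ for $i\ge1$.

Thus $\Pi Z\Pi\preceq\frac3mI+E_1$ with $\|E_1\|_F\le\eta(X)$, and
$$\Pi X\Pi\preceq\nu\,\Pi\big(Z-E+\tfrac2mI\big)\Pi\preceq\tfrac{5\nu}mI+\nu(E_1-\Pi E\Pi).\qquad∎$$

*Proof of Proposition 3.5.* All subspaces denoted by $U$ below, with or without a subscript, have dimension at most $m$.

**One factor.** A psd matrix $X$ on $\mathbb R^N$ of trace at most 1 satisfies $X\preceq FF^\top+I/m$ for some $N\times m$ matrix $F$ with $\|F\|_F\le1$. Approximate $F$ by a point of an $m^{-1/2}$-net, and let $U$ be the column space of that point. Then $X$ is $(2/m,0)$-small on $U^\perp$, and there are at most $\exp(CNm\Lambda)$ choices for $U$.

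**Two factors.** Let $X\succeq0$ on $A\otimes B$ have trace at most 1. Suppose that its marginals are $(\lambda_A,0)$-small on $U_A^\perp$ and $(\lambda_B,0)$-small on $U_B^\perp$. By Lemma 2.1, $X$ is $(\lambda_A,\eta(X))$-small on $U_A^\perp\otimes U_B$ and $(\lambda_B,\eta(X))$-small on $A\otimes U_B^\perp$.

Embed $U_A$ and $U_B$ in $\mathbb R^m$ by fixed isometries. Apply Lemma A.2 to the compression of $X$ to $U_A\otimes U_B$, and project the resulting subspace onto $U_A\otimes U_B$. Given $U_A$ and $U_B$, this yields one of at most $|\mathcal U|$ subspaces $U$. By additivity, $X$ is $(\lambda_A+\lambda_B+C\Lambda^2/m,\,C\Lambda^2\eta(X))$-small on $U^\perp$.

**Choice of the subspace.** For statement 1, apply the one-factor step to the marginal of $H$ on $\mathbb R^n$. Then apply the two-factor step to its marginals of orders $2,\dots,k$ in turn; these all have $\eta=0$. For statement 2, apply the one-factor step to $H_A$ and to $H_B$, and then the two-factor step once.

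In both cases $H$ is $(\lambda,\epsilon)$-small on $U^\perp$, with $\lambda=C\Lambda^2/m$ and $\epsilon=C\Lambda^2\eta(H)$. The number of possible $U$ obeys the respective bound of the proposition.

**Approximation.** Let $t\ge\max\{1,\operatorname{rank}H\}$. The matrix $S:=\Pi_{U^\perp}H^{1/2}$ has at most $t$ nonzero singular values $\sigma_i$, and $\sum(\sigma_i^2-\lambda)_+\le\sqrt t\,\epsilon$. Truncating them at $\sqrt\lambda$ gives $S=S_1+S_2$ with $\|S_1\|\le\sqrt\lambda$ and $\|S_2\|_F^2\le\sqrt t\,\epsilon$. Now
$$H-\Pi_UH\Pi_U=SH^{1/2}+\Pi_U(SH^{1/2})^\top,\qquad\|H^{1/2}\|_F\le1.$$
The contribution of $S_1$ has Frobenius norm at most $2\sqrt\lambda$ and rank at most $2t$. That of $S_2$ has nuclear norm at most $2(\sqrt t\,\epsilon)^{1/2}$, and it vanishes if $\eta(H)=0$.

Finally, replace $\Pi_UH\Pi_U$ by a point of a $(1/m)$-net of the Frobenius unit ball of matrices on $U$. This net has at most $(3m)^{m^2}$ points, and the error has nuclear norm at most $m^{-1/2}$. Both statements follow. ∎

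### A.3 Proof of the second statement of Theorem 4.1

Translate $\mathbf a$ to the origin, so that $g(0)>0$. Let $p:=\lceil\sqrt l\rceil$ and consider the linear forms
$$\varphi_1=u,\qquad\varphi_2=v,\qquad\varphi_3=u+v,\qquad\varphi_4=u+3v$$
on $\mathbb R^2$. Attach a variable of *family* $i$ to each level line of $\varphi_i$ that meets $[p]^2$. This uses $d\le8p\le n$ variables. Write $x_{i,P}$ for the variable of family $i$ whose line passes through $P$, and set
$$q_P:=x_{1,P}x_{2,P}-x_{3,P}x_{4,P},\qquad P\in[p]^2.$$

It suffices to find a spurious point in these $d$ variables for all systems near $(q_P)$ that vanish at $0$. Indeed, we can then set the other variables to zero and discard $p^2-l$ equations. The resulting rank is at most $\binom{d+2}2\le Cl$.

**Step 1: relations.** We claim that if $\sum_Pq_Pw_P=0$ with $\deg w_P\le2$, then $w_P=\sum_{P'}c(P,P')q_{P'}$ with $c$ antisymmetric.

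It is enough to treat quadratic forms $w_P$. A homogeneous relation of lower degree can be multiplied by a power of a variable, and no nonzero combination of the $q_P$ is divisible by a variable.

We use the following observation. Let $\sigma,\sigma'$ be involutions of $\mathbb R^2\times\mathbb R^2$ that fix each pair $(P,P)$ and act on $\Delta:=P-P'$ as linear reflections. Suppose that the product of these reflections has a rational trace outside $\{0,\pm1,\pm2\}$. Then none of its eigenvalues is a root of unity, so each $\Delta\ne0$ has an infinite orbit. Hence *a finitely supported function that changes sign under both $\sigma$ and $\sigma'$ is zero*.

Grade the monomials by their degrees in the four families, modulo $(1,1,-1,-1)$. All the $q_P$ have the same degree. So the relation splits according to the families occurring in the monomials $\mathsf m$ of the $w_P$, as follows. Let $z_{ij}\in\mathbb R^2$ be defined by $\varphi_i(z_{ij})=1$ and $\varphi_j(z_{ij})=0$.

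*Families $\{i,i\}$.* If $i\le2$, the monomial $\mathsf m\,x_{3,P}x_{4,P}$ occurs only in the product $\mathsf m\,q_P$. So the coefficient of this product vanishes. The case $i\ge3$ is symmetric.

*Families $\{i,j\}$, where $\{i,i'\}=\{1,2\}$ and $\{j,j'\}=\{3,4\}$.* Here $\mathsf m=x_{i,P'}x_{j,P'}$ for a unique $P'\in\mathbb R^2$. Let $c(P,P')$ be its coefficient in $w_P$, extended by zero to $\mathbb R^2\times\mathbb R^2$.

The monomial $\mathsf m\,x_{1,P}x_{2,P}$ arises only from $(P,P')$ and $\sigma(P,P')$. Here $\sigma$ exchanges the values of $\varphi_i$ at the two points and keeps $\varphi_{i'}(P)$ and $\varphi_j(P')$. So $c\circ\sigma=-c$. The monomial $\mathsf m\,x_{3,P}x_{4,P}$ similarly gives $c\circ\sigma'=-c$. The two reflections are
$$\Delta\mapsto\Delta-\varphi_i(\Delta)(z_{ii'}+z_{ij}),\qquad\Delta\mapsto\Delta-\varphi_j(\Delta)(z_{jj'}+z_{ji}).$$
Their product has trace $\varphi_j(z_{ii'})\varphi_i(z_{jj'})-2$. Since $z_{12}=(1,0)$, $z_{21}=(0,1)$, $z_{34}=(\frac32,-\frac12)$ and $z_{43}=(-\frac12,\frac12)$, this trace is $-\frac12$ or $-\frac52$. Hence $c=0$.

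*Families $\{1,2\}$ and $\{3,4\}$.* Let $c(P,P')$ and $c'(P,P')$ be the coefficients of $x_{1,P'}x_{2,P'}$ and $x_{3,P'}x_{4,P'}$ in $w_P$. The monomials containing all four families give $c'(P,P')=c(P',P)$.

The remaining monomials show that $c(P,P')+c(P',P)$ changes sign under two involutions. The first exchanges the values of $\varphi_1$ and keeps those of $\varphi_2$. The second does the same with $\varphi_3$ and $\varphi_4$. The product of the reflections has trace $4\varphi_3(z_{12})\varphi_1(z_{34})-2=4$. So $c$ is antisymmetric, and hence supported on $[p]^2\times[p]^2$, and $c'=-c$. This proves the claim.

**Step 2: a functional with minimal kernel.** Define $\phi$ on quartic monomials as follows, where $x,x'$ denote distinct variables:

- $\phi(x^4)=2d$;
- $\phi(x^2x'^2)=1$ if the families of $x,x'$ are $\{1,2\}$ or $\{3,4\}$, and $\phi(x^2x'^2)=2$ otherwise;
- $\phi(x_{1,P}x_{2,P}x_{3,P}x_{4,P})=1$ for $P\in[p]^2$;
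- $\phi=0$ on all other monomials.

Its moment matrix is block diagonal, since two lines of different families meet in only one point. The block of squares is strictly diagonally dominant. Every other block is a positive scalar, or $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, or $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ with kernel $q_P$.

Define $L$ by $L(1)=1$, by $L(x^2)=\epsilon^2$ for each variable $x$, and by $L=\epsilon^3\phi$ on quartic monomials. Let $L$ vanish on all other monomials. For small $\epsilon>0$, taking Schur complements of the entries indexed by the monomial $1$ shows two facts. The moment matrix of $L$ is psd with kernel exactly $\operatorname{span}\{q_P\}$, and its localizing matrix for $g$ is positive definite.

**Step 3: perturbation.** For $h$ near $q$, consider the map $T_h:(w_P)\mapsto\sum h_Pw_P$ on tuples of polynomials of degree at most 2. The antisymmetric relations give $\dim\ker T_h\ge\binom{p^2}2$, and equality holds at $h=q$ by Step 1. Hence $T_h$ has constant rank near $q$.

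Consequently, the orthogonal projection $L_h$ of $L$ onto the annihilator of the image of $T_h$ tends to $L$ as $h\to q$. Its moment matrix has the $p^2$ independent polynomials $h_P$ in its kernel. For $h$ near $q$, all its other eigenvalues remain positive, and its localizing matrix remains positive definite. So $L_h/L_h(1)$ is feasible and spurious. ∎

### A.4 Proof of the left inequality in Theorem 5.1

Each event below has probability at least $1-Ce^{-cn}$, and we may assume that $n$ is large.

**The case $r\le n$.** Let $w_1:=0$ and $w_i:=G_{(i,1,\dots,1),(1,\dots,1)}$ for $i\ge2$. Let $x:=(e_1-w/\|w\|)/\sqrt2$. Given $w$, the value $f(x)$ is Gaussian with mean $-2^{-k}\|w\|$ and variance at most 1. Hence $\tau_k(r)\le f(x)\le-c\sqrt n$.

**The case $r>n$.** We apply the construction of [11], with Gaussian moments, to a subset of the variables. Let $d\le n$ be maximal with $\binom{d+k}k\le r$, so that $d^k\ge cr$. Keep only the first $d$ variables.

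Let $S$ be the orthogonal projection of the restricted matrix $G$ onto the Hankel matrices. It is an average of $(2k)!$ standard Gaussian matrices, so $\|S\|\le3d^{k/2}$. Moreover, $\langle G,S\rangle=\|S\|_F^2$ is chi-square with $\binom{d+2k-1}{2k}$ degrees of freedom, so it is at least $cd^{2k}$.

Let $W:=\mathbb E[z^{\otimes k}(z^{\otimes k})^\top]$ for a standard Gaussian $z\in\mathbb R^d$. For a symmetric tensor $T$, the top Hermite component of $\langle T,z^{\otimes k}\rangle$ gives $\langle T,WT\rangle\ge k!\|T\|_F^2$. Wick's formula gives $\operatorname{tr}W\le Cd^k$ and $\|W\|_F\le Cd^{k/2}$. Hence $\langle G,W\rangle\le Cd^k$.

It follows that $H:=W-S/(3d^{k/2})$ is a psd Hankel matrix with $\operatorname{tr}H\le Cd^k$ and $\langle G,H\rangle\le-cd^{3k/2}$.

Let $\phi$ be the functional on forms of degree $2k$ defined by $H/\operatorname{tr}H$. Put $y_\alpha:=\phi(x^\alpha\|x\|^{2k-|\alpha|})$ for even $|\alpha|$, and $y_\alpha:=0$ for odd $|\alpha|$. Then $y_0=1$ and $M_{k-1}(gy)=0$.

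Given $w$ of degree at most $k$, homogenize its two parity parts by powers of $\|x\|^2$ into forms $w_0$ and $w_1$ of degrees $k$ and $k-1$. Then $L_y(w^2)=\phi(w_0^2)+\phi(\|x\|^2w_1^2)\ge0$. So $y$ is feasible, $\operatorname{rank}M_k(y)\le r$, and $L_y(f)\le-cd^{k/2}\le-c\sqrt r$. A union bound over $d$ finishes the proof. ∎

### A.5 Proof of Theorem 5.2

Let $\alpha(I)$ be the exponent of $x_I$, and put $H_{IJ}:=\bar X_{\alpha(I),\alpha(J)}/(k!\,2^k)$. Then $H\succeq0$ has rank at most $t$ and $\eta(H)\le C\operatorname{res}(X)$. Its trace is at most 1 because $P\succeq I$. We may assume that $t\le n^k$.

One has $\langle\mathbf C,X\rangle=\langle\tilde G,H\rangle$, where $\tilde G$ carries $k!\,2^kf_\gamma$ at one position for each $\gamma$ and is zero elsewhere. Its entries are independent centered Gaussians of variance at most $C$. So $\|\tilde G\|\le Cn^{k/2}$ with the required probability.

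Set $\mathcal Z_1':=\{0\}$. For each $m\in\{1,2,4,\dots\}$ with $m\le n^k$, and each $D\in\mathcal Z'_{2m}-\mathcal Z'_m$, fix a decomposition $D=D'+D''$. Choose it to minimize $\|D''\|_*$ subject to $\|D'\|_F\le C_0m^{-1/2}\log n$, where $C_0$ is a large constant.

These decompositions do not depend on $\tilde G$. By a union bound, with probability at least $1-Ce^{-cn}$ they all satisfy
$$|\langle\tilde G,D'\rangle|\le C\,(n^{(k-1)/2}+\sqrt m)\log^{7/2}n.$$

Let $m^*$ be the power of two in $[\sqrt{tn^k},2\sqrt{tn^k})$, and put $\omega:=(t\,\eta(H)^2)^{1/4}$. Let $Z_m\in\mathcal Z_m'$ approximate $H$ as in Proposition 3.5, with $Z_1:=0$.

By minimality, each difference $D=Z_{2m}-Z_m$ with $m<m^*$ has $\|D''\|_*\le C\omega\log n$. Also $\|H-Z_{m^*}\|_*\le C(\sqrt{t/m^*}+\omega)\log n$. Summing over the $O(\log n)$ differences, and bounding the nuclear-norm terms by means of $\|\tilde G\|$, we obtain
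$$|\langle\tilde G,H\rangle|\le C\log^{9/2}n\,\Big(n^{(k-1)/2}+\sqrt{m^*}+n^{k/2}\sqrt{t/m^*}+n^{k/2}\omega\Big).$$
The two middle terms are at most $Cn^{k/2}(t/n^k)^{1/4}$, which proves the theorem. ∎
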